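# The price of delayed feedback in mildly stochastic environments

Claude

*Autonomous unpublished manuscript*

**Abstract** This work determines how the long-run reward lost to an observation delay $k$ grows in a fixed finite environment whose actions fail with a small probability $\delta$. We assume only that the failure-free dynamics are strongly connected. For $k\le\delta^{-1/2}$, the optimal loss is either $O(\delta)$ or, up to an additive $O(\delta)$, of order exactly $\delta k^{1/p}$ for a computable positive integer $p$. Every $p$ occurs, and the largest possible with $n$ states is $2^{n-1}-1$. Whenever the second alternative holds, Model Based Simulation loses order $\delta k$. We present a variant of it that attains the optimal order. When a failure can lead to any state, we determine the order of the loss for all $k$ and $\delta$.

**Keywords** Delayed feedback · Markov decision processes · Average reward · Factorization forests

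## 1 Introduction

An agent in a deterministic environment loses nothing when its observations arrive $k$ steps late, because it can compute its current state from the actions it has taken. Walsh, Nouri, Li and Littman [11] built their Model Based Simulation (MBS) algorithm on this fact. They applied it also to *mildly stochastic* environments, in which each action has its intended effect with probability at least $1-\delta$. For discount factor $\gamma$, they bounded the error in value by $\gamma\delta R_{\max}/(1-\gamma)^2$. This bound does not involve $k$, and it becomes uninformative over long horizons. We ask how the long-run loss in a given mildly stochastic environment depends on the delay.

The obvious guess is $\delta k$, since faults occur at rate $\delta$ and each stays hidden for $k$ steps. However, consider a machine with two tools, either of which does the job. If the first tool jams, any use of the second frees it. If the second jams, it stays jammed until the agent notices and repairs it. An agent that keeps to one tool does lose about $\delta k$ per step. An agent that uses the second tool once every $m$ steps loses about $\delta(m+k/m)$, which can be as small as $\delta\sqrt k$. So a fractional power of the delay appears with only three states. This paper identifies all the growth rates that can appear.

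Prior work reduces delayed problems to undelayed ones with exponentially many states [6], which does not reveal how the value varies with $k$. Agarwal and Aggarwal [1] and Chen et al. [4] give upper bounds on the loss, and the latter exhibit an instance in which one extra step of delay is costly. For Lipschitz environments, Liotet et al. [7] prove one bound linear in the delay and another in terms of the variance of the belief, with an example matching the second. Bozkurt et al. [2] bound the loss from acting on a state estimate in general partially observed systems. These are upper bounds for classes of environments and lower bounds for particular ones. We know of no earlier result that gives the order of the optimal loss in each individual environment.

Our methods descend from automata theory. Simon [10] used nested words to exhibit automata with growth rates $m^{1/p}$, and our examples use the same nesting. Colcombet, Daviaud and Zuleger [5] used Simon's factorization forests [9] to show that max-plus automata have rational growth exponents. Zuleger obtained integer exponents for deterministic size-change systems [12], and exponentially large integer exponents for vector addition systems [13]. The results in [5,12] concern the *worst* trajectory along a word, and the full-support case of our Theorem 1 is close to [12]. In general we must instead control a *sum* over all the times and places at which a fault can occur, so the frequency of each fault matters along with its damage.

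Section 3 describes three strategies, including a new variant of MBS. Section 4 proves that the optimal loss $L(\delta,k)$ satisfies

$$\delta+L(\delta,k)=\Theta\big(\delta k^{1/p}\big),\qquad 1\le k\le\delta^{-1/2},$$

for some $p\in\{1,2,\dots,\infty\}$. Thus sublinear growth is always $O(\sqrt k)$, and rates such as $\log k$ or $k^{2/5}$ are impossible. For faults with full support, we obtain $\Theta(\delta\min\{k^{1/p},\delta^{-1/q}\})$ at every delay, with $q\in\{p,p+1\}$. Section 5 shows that all of these laws occur.

## 2 Definitions

An *environment* is a tuple $\langle S,A,T,Q,R\rangle$. Here $S$ is a set of $n\ge2$ states, $A$ is a finite set of actions, $T:S\times A\to S$ gives the intended transitions, $Q(s,a,\cdot)$ is a distribution on $S$, and $R:S\times A\to\mathbb R$ is the reward. We write $sw$ for the state that $T$ reaches from $s$ under the action word $w$. We assume throughout that every state can be reached from every other in this way.

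For $0<\delta\le1/2$, each step $t$ is independently *faulty* with probability $\delta$. At a faulty step, $s_{t+1}$ is drawn from $Q(s_t,a_t,\cdot)$. At any other step, $s_{t+1}=s_ta_t$. The transitions of every mildly stochastic model in [11] can be written in this form. We consider two cases.

I *General faults*: $Q$ is arbitrary. This includes slipping sideways in a maze.

II *Full-support faults*: $Q(s,a,s')>0$ for all $s,a,s'$.

A *policy with delay $k$* chooses $a_t$ from $s_0,\dots,s_{\max(t-k,0)}$ and a private random seed. From a fixed initial state, its gain is
$$g^\pi=\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_{t<N}R(s_t,a_t).$$
Its *loss* $L^\pi\ge0$ is the optimal undelayed gain minus $g^\pi$. The *price of delay* $L(\delta,k)$ is the infimum of $L^\pi$ over policies with delay $k$.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that may depend on the environment, but not on $\delta$, $k$ or the policy. We write $X\asymp Y$ if also $Y\lesssim X$. By convention, $1/\infty=0$.

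Since $T$ is strongly connected, its average-reward optimality equation has a solution [8]. That is, there are $\bar g\in\mathbb R$ and $h:S\to\mathbb R$ such that
$$\Delta(s,a)=\bar g+h(s)-R(s,a)-h(sa)$$
satisfies $\min_a\Delta(s,a)=0$ for every $s$. We fix one solution and call $(s,a)$ a *mistake* if $\Delta(s,a)>0$. Let $m_s(w)$ be the number of mistakes made when the word $w$ is played from $s$ without faults.

A *route graph* is a finite directed multigraph in which every vertex has an outgoing edge, and every edge carries an action and a *fault set* contained in $S$. We use two of them.

- The *nominal graph* has vertex set $S$. For each $(s,a)$ that is not a mistake, it has an edge from $s$ to $sa$ with action $a$, whose fault set is the support of $Q(s,a,\cdot)$.
- The *free graph* has one vertex and one loop for each action, with fault set $S$.

A *route* is a nonempty path $w=e_1\cdots e_\ell$, and it acts on states through its actions. A *factor* is a contiguous piece of it. A *stray* of $w$ is a pair $(i,s)$ with $s$ in the fault set of $e_i$. It represents an agent that is knocked into $s$ at step $i$ and continues with the plan. Define
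$$G(w)=\sum_{\text{strays }(i,s)}m_s(e_{i+1}\cdots e_\ell),\qquad W(w)=\max\{m_s(v):s\in S,\ v\text{ a factor of }w\}.$$
We call $G(w)$ the *exposure* of $w$. Clearly $G(w)\le n|w|W(w)$.

## 3 Strategies for dealing with unseen faults

### 3.1 Solution 1: Model Based Simulation

Let $\hat s_t$ be the state obtained by applying, under $T$, all subsequent actions to the last observed state. MBS [11] plays $a_t=\bar\pi(\hat s_t)$, where $\bar\pi:S\to A$ is a policy for the deterministic model. The prediction has two properties that follow directly from its definition.

(P1) $s_t=\hat s_t$ unless one of the steps $t-k,\dots,t-1$ is faulty.

(P2) $\hat s_{t+1}=\hat s_ta_t$ unless step $t-k$ is faulty.

Between observed faults, MBS falls into a cycle of length at most $n$. Theorem 3 shows that this is its weakness.

### 3.2 Solution 2: The blind agent

A **blind agent** ignores its observations and repeats a fixed action word. Its loss is the same at every delay. The word may contain deliberate mistakes that help to bring the state back under control.

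### 3.3 Solution 3: A new approach, Looped MBS

**Looped MBS** keeps the predictor of MBS, but follows a closed route $\lambda$ of the nominal graph that is chosen to suit the delay. Without faults, every such route is optimal. The agent uses this freedom to limit the damage from faults it has not yet seen.

**Algorithm 1** Looped MBS

```
1: Input: a closed route λ of the nominal graph, with λλλ... = e_1 e_2 e_3 ...
2: i ← 1
3: for t = 0, 1, 2, ... do
4:    Compute the prediction ŝ_t.
5:    if ŝ_t is the first vertex of e_i then
6:       Play the action of e_i and set i ← i + 1.            (loop step)
7:    else
8:       Play the first action of a shortest word
         leading from ŝ_t to that vertex.                     (detour step)
9:    end if
10: end for
```

While the prediction evolves according to $T$, it reaches the loop within $n-1$ steps and stays on it. Hence (P2) gives a third property.

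(P3) If $t\ge n$ is a detour step, then one of the steps $t-k-n,\dots,t-k-1$ is faulty.

## 4 Theoretical analysis of the price of delay

We first reduce the loss to a count of mistakes and determine how small the exposure of a long route can be. We then treat Cases I and II in turn.

### 4.1 The exponent of an environment

Let $\mu^\pi$ be the limit superior, as $N\to\infty$, of the expected fraction of the first $N$ steps at which $(s_t,a_t)$ is a mistake.

**Lemma 1** *Every policy satisfies $\delta+L^\pi\asymp\delta+\mu^\pi$.*

*Proof* We have $R(s_t,a_t)=\bar g-\Delta(s_t,a_t)+h(s_t)-h(s_ta_t)$, and the terms in $h$ telescope except at faulty steps. So $g^\pi=\bar g-C^\pi+O(\delta)$, where $C^\pi$ is the limit superior of the expected average of $\Delta(s_t,a_t)$. An undelayed agent can avoid all mistakes, so the optimal undelayed gain is $\bar g+O(\delta)$. Hence $|L^\pi-C^\pi|\lesssim\delta$. Both quantities are nonnegative, and $C^\pi\asymp\mu^\pi$. □

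The next theorem is the combinatorial core of the paper. Its proof is in Appendix A.

**Theorem 1** *Every route graph has an exponent $p\in\{1,2,\dots,\infty\}$, computable from the graph, $T$ and the set of mistakes, with the following properties.*

*(a) Every route satisfies $|w|+G(w)\gtrsim|w|^{1+1/p}$.*

*(b) For each $k\ge1$ there is a closed route $\lambda_k$ of length $O(k)$ such that every factor $w$ of $\lambda_k\lambda_k\cdots$ with $|w|\le2k$ has $G(w)\lesssim k^{1+1/p}$.*

*(c) If all fault sets equal $S$, these factors also have $W(w)\lesssim k^{1/p}$.*

*(d) If $p<\infty$, every fixed closed route $y$ has $G(y^r)=\Omega(r^2)$ as $r\to\infty$.*

*(e) For the nominal graph, a finite $p$ is at most $2^{n-1}-1$, and in Case II at most $n-1$.*

Part (a) gives a convenient test.

**Corollary 1** *If for every integer $x\ge1$ there is a route $w$ with $|w|\ge x^d$ and $G(w)\lesssim x|w|$, then the exponent is at least $d$.*

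In the rest of the main text, $p$ is the exponent of the nominal graph and $q$ is that of the free graph.

### 4.2 Loss results I: general faults

**Lemma 2** *For all $k\ge1$, we have $\delta+L(\delta,k)\gtrsim\delta\min\{k^{1/p},\delta^{-1/(p+1)}\}$.*

*Proof* We may assume $p<\infty$. Fix a policy and let $\ell=\min\{k,\lfloor1/\delta\rfloor\}$, so that $(1-\delta)^\ell\ge1/4$. Condition on the seed and on everything up to the arrival in $s_t$. Since $\ell\le k$, this determines the word $w=a_t\cdots a_{t+\ell-1}$. Let $X$ be the conditional expected number of mistakes in these $\ell$ steps, and let $r=m_{s_t}(w)$.

Deleting the $r$ mistakes from the fault-free trajectory leaves at most $r+1$ routes $w_i$ of the nominal graph, of total length $\ell-r$. With probability at least $1/4$, the block has no fault. Each stray of each $w_i$ corresponds to an event that the block has exactly one fault, at a specified step and with a specified outcome. These events are disjoint, and each has probability at least $\eta\delta/4$, where $\eta$ is the least positive entry of $Q$. Therefore
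$$X\gtrsim r+\delta\sum_iG(w_i).\tag{1}$$
Theorem 1(a) and convexity give
$$\delta+\frac X\ell\gtrsim\frac r\ell+\frac{\delta(\ell-r)^{1+1/p}}{\ell\,(r+1)^{1/p}}.$$

If $r=0$, the right side is $\delta\ell^{1/p}$. If $r>\ell/2$, it is at least $1/2$. Otherwise, with $\rho=r/\ell$, it is at least a constant times $\rho+\delta\rho^{-1/p}$, and one of these two terms is at least $\delta^{1-1/(p+1)}$. In each case it is at least a constant times the claimed bound. Summing over consecutive blocks and applying Lemma 1 completes the proof. □

**Theorem 2** *In every environment,*
$$\delta+L(\delta,k)\asymp\delta k^{1/p}\qquad\text{for }1\le k\le\delta^{-1/2}.$$
*Looped MBS with the loop $\lambda_k$ of the nominal graph attains this order.*

*Proof* In this range $k^{1/p}\le\delta^{-1/(p+1)}$, so Lemma 2 gives the lower bound.

For the upper bound, run Looped MBS. Take $t\ge2k+n$ and let $J=[t-2k-n,\,t-1]$. The probability that $J$ contains two faults is $O(\delta^2k^2)=O(\delta)$. The probability of a fault in $[t-k-n,\,t-k-1]$ is also $O(\delta)$.

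Suppose that step $t$ is a mistake and neither event occurs. By (P3), $t$ is a loop step, so $s_t\ne\hat s_t$. By (P1), there is a fault at some $\tau\in[t-k,t-1]$, and it is the only fault in $J$. Then $s_\tau=\hat s_\tau$ by (P1), and all of $\tau,\dots,t$ are loop steps by (P3). If $e_i$ is the edge played at $\tau$, the mistake is therefore among those counted by
$$\psi(i)=\sum_{s\text{ in the fault set of }e_i}m_s(e_{i+1}\cdots e_{i+k}).$$

Each index $i$ is played at most once, and the choice to play it is made before that step's fault is drawn. So the expected number of such mistakes in the first $N$ steps is at most $\delta\sum_{i\le N}\psi(i)$. Any $k$ consecutive values of $\psi$ sum to at most the exposure of a factor of length $2k$, which is $O(k^{1+1/p})$ by Theorem 1(b). Hence $\mu^\pi\lesssim\delta k^{1/p}$, and Lemma 1 applies. □

When $p$ is finite, the additive $\delta$ can be dropped as soon as $k$ exceeds a constant. We now compare this rate with that of the original algorithm.

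**Theorem 3** *If $p<\infty$, then MBS with any $\bar\pi:S\to A$ has $\delta+L^{\mathrm{MBS}}\gtrsim\delta k$ for $1\le k\le1/\delta$. If $\bar\pi$ makes no mistakes, this order is exact.*

*Proof* The upper bound follows from (P1) and Lemma 1. For the lower bound, we may assume that $k$ exceeds a suitable constant.

Let $t\ge k$. With probability at least $1/4$, none of the steps $t-k,\dots,t-1$ is faulty. By (P1) and (P2), the next $k$ actions are then those of $\bar\pi$ along its fault-free trajectory from $s_t$. This trajectory repeats one of finitely many cycles $\Omega(k)$ times. If the cycle contains a mistake, then $r\gtrsim k\ge\delta k^2$ in (1). If not, Theorem 1(d) gives $\sum_iG(w_i)\gtrsim k^2$. In both cases $X\gtrsim\delta k^2$ for a block of $k$ steps, and Lemma 1 applies. □

Thus, for finite $p$ and in the range of Theorem 2, Looped MBS improves on MBS by a factor of order at least $k^{1-1/p}$.

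### 4.3 Loss results II: full-support faults

In Case II, a second fault cannot reach any state that a first fault could not. This lets us remove the restriction on $k$. Recall that $T$ is *synchronizing* [3] if some word sends all states to a single state.

**Theorem 4** *In Case II, $q\in\{p,p+1\}$, and*
$$\delta+L(\delta,k)\asymp\delta\min\{k^{1/p},\delta^{-1/q}\}\qquad\text{for all }k\ge1,\ 0<\delta\le1/2.$$
*The better of Looped MBS and a blind agent attains this order. If $T$ is synchronizing, then $q=p+1$.*

*Proof* We first run Looped MBS with $\lambda_k$. Call a step an *interruption* if it is faulty or is a detour step. By (P3), interruptions have expected frequency at most $(n+1)\delta$. By (P1), a mistake at a loop step $t$ requires a fault in the preceding $k$ steps. Charge the mistake to the last interruption before $t$. The mistakes charged to one interruption lie on a fault-free trajectory along at most $k$ consecutive edges of the loop. By Theorem 1(c) there are $O(k^{1/p})$ of them. So $\mu^\pi\lesssim\delta k^{1/p}$ for every $k$.

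Next, let $k_0=\lceil1/\delta\rceil$, and let a blind agent repeat the loop $\lambda_{k_0}$ of the free graph. Cutting after each fault divides the first $N$ steps into at most $1+\delta N$ stretches in expectation. By Theorem 1(c), a stretch of length $\ell$ has $O((1+\ell/k_0)k_0^{1/q})$ mistakes. So $\mu^\pi\lesssim\delta^{1-1/q}$. With Lemma 1, these two policies prove the upper bound.

A route of the nominal graph gives a route of the free graph with the same exposure. Hence $q\ge p$ by Theorem 1(a,b). Comparing the blind agent with Lemma 2 for $k\ge1/\delta$ gives $\delta^{1-1/(p+1)}\lesssim\delta^{1-1/q}$ for all $\delta$, so $q\le p+1$.

If $q=p+1$, the lower bound is Lemma 2. Suppose $q=p$. In the proof of Lemma 2, the single-fault events now give $X\gtrsim\delta G(w)$, where the whole word $w$ is read in the free graph. By Theorem 1(a),
$$\delta+X/\ell\gtrsim\delta\ell^{1/q}\asymp\delta\min\{k,1/\delta\}^{1/q},$$
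which gives the required bound.

Finally, suppose $T$ is synchronizing and $p<\infty$. Theorem 1(c) supplies a nominal route $w$ of length $x^p$ with $W(w)\lesssim x$. By strong connectivity, some word $v$ of bounded length sends every state to the first vertex of $w$. A trajectory started anywhere in $(vw)^x$ makes $O(x)$ mistakes before it has crossed a whole copy of $v$. Afterwards it makes mistakes only inside copies of $v$. So $W((vw)^x)\lesssim x$, and Corollary 1 gives $q\ge p+1$. □

For finite $p$, the loss therefore stops growing, up to constants, at $k\asymp\delta^{-p/q}$. Beyond that delay, feedback improves on the blind agent by at most a constant factor.

## 5 Example environments

**Theorem 5** *With $n$ states, the largest finite $p$ is exactly $2^{n-1}-1$ in Case I and exactly $n-1$ in Case II. For every integer $d\ge1$, both $(p,q)=(d,d)$ and $(p,q)=(d,d+1)$ occur in Case II.*

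The upper bounds are Theorem 1(e), and the three constructions below prove the rest. In each, the rewards are 0 or 1 and every state has an action of reward 1. We may thus take $\bar g=1$ and $h=0$, so the mistakes are the pairs with reward 0.

### 5.1 Ladder I: a Case II environment

Let $S=\{0,\dots,d\}$. For $1\le j\le d$, the action $\mathsf a_j$ sends each state $i<j$ to 0 and fixes the others. It is a mistake only in state $j$. The action $\mathsf{next}$ adds 1 modulo $d+1$, and is a mistake except in state $d$. Faults are uniform on $S$. For $d=2$, this is the two-tool machine of Sect. 1.

Every closed nominal route stays at one vertex and uses only the actions $\mathsf a_j$. If $j$ is the largest index it uses, a stray in state $j$ remains there and makes a mistake in every repetition. Hence no type is harmless in the sense of Appendix A, and $p<\infty$.

Let $y_0$ be the empty word, and define routes at vertex 0 by
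$$y_j=(y_{j-1}\mathsf a_j)^{N_j}.\tag{2}$$
Successive copies of $y_j$ in $y_d$ are separated by actions of higher index. So a trajectory starting in state $j\ge1$, anywhere in $y_d$, makes at most $N_j$ mistakes.

Taking every $N_j=x$ gives $|y_d|\ge x^d$ and $W(y_d)\le x$. Corollary 1 and Theorem 1(e) yield $p=d=n-1$.

### 5.2 Ladder II: action-dependent faults

Keep the same $T$ and $R$, but let a fault during $\mathsf a_j$ always lead to state $j$. The preceding argument again gives $p<\infty$.

In (2), take $N_j=x^{2^{j-1}}$, so that $|y_j|\ge x^{2^j-1}$. Each copy of $y_j$ produces $N_j$ strays in state $j$. Together they make at most $N_j^2\le x|y_j|$ mistakes. Summing over the copies and over $j$ gives $G(y_d)\le dx|y_d|$. Corollary 1 and Theorem 1(e) yield $p=2^d-1=2^{n-1}-1$.

The fault distribution alone can therefore change the exponent from $n-1$ to $2^{n-1}-1$.

### 5.3 Ladder III: with and without a reset

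Let $S=\{0,\dots,d-1\}\times\{0,1\}$, with uniform faults. We call the two coordinates the level and the bit. There are three kinds of action.

- For $1\le j\le d$, the action $\mathsf a_j$ resets levels below $j$ to 0 and changes nothing else. For $j<d$ it is a mistake exactly at level $j$. The action $\mathsf a_d$ is a mistake exactly when the bit is 1.
- The action $\mathsf{next}$ adds 1 to the level modulo $d$, and is always a mistake.
- The action $\mathsf{flip}$ changes the bit, and is a mistake exactly when the bit is 0.

With every $N_j=x$, the word $y_d$ is a nominal route at $(0,0)$ with $W(y_d)\le2x$. So $p\ge d$.

Conversely, let $w$ be any word with $W(w)\le x$. The trajectories from $(0,0)$ and $(0,1)$ always have opposite bits, so $w$ contains at most $2x$ letters from $\{\mathsf a_d,\mathsf{next},\mathsf{flip}\}$. For $j<d$, a factor using only $\mathsf a_1,\dots,\mathsf a_j$ contains at most $x$ letters $\mathsf a_j$, as one sees by starting it at level $j$. Hence $|w|<(2x+1)(x+1)^{d-1}$. Theorem 1(c) for the free graph forces $q\le d$, so $p=q=d$.

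Now add an action of reward 0 that sends every state to $(0,0)$. The nominal graph is unchanged, and $T$ becomes synchronizing. By Theorem 4, $(p,q)=(d,d+1)$. This proves Theorem 5. □

The pair $(1,2)$ gives $\delta+L\asymp\delta\min\{k,\delta^{-1/2}\}$. So the order of the range $k\le\delta^{-1/2}$ in Theorem 2 cannot be enlarged.

## 6 Conclusions and future work

In this article, we showed that one exponent $p$ governs the price of delay in a mildly stochastic environment up to delays of order $\delta^{-1/2}$. We determined which exponents occur, and gave a variant of MBS that attains the optimal order. For full-support faults, a second exponent determines the order at all remaining delays.

Exponents $1<p<\infty$ require ties among optimal actions, as are common in mazes with unit step costs. Without ties, every long nominal route repeats a short cycle, and Theorem 1(b,d) forces $p\in\{1,\infty\}$.

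Several questions remain open. Our constants depend on the environment and may be very large. The computation of $p$ and of a template for $\lambda_k$ is done once, independently of $k$ and $\delta$, but we do not claim that it is efficient in $n$. For general faults and $k\gg\delta^{-1/2}$, several unseen faults can combine to reach new states, and we do not know which laws occur there. Near-ties and finite discount horizons would each add a further scale to the problem.

## A Appendix: Proof of Theorem 1

We construct finitely many parametrized families of routes, and show that every route is matched, up to constants, by a member of one of them. Constants here may depend on the route graph, but not on the route or on the parameter $x$.

### A.1 Types

Let $b_s(w)$ be the number of strays of $w$ that finish in state $s$. We call the functions $m_s$ and $b_s$ *statistics*. Whenever $uv$ is a route,
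$$
\begin{aligned}
m_s(uv)&=m_s(u)+m_{su}(v),\\
b_s(uv)&=b_s(v)+\sum_{s':\,s'v=s}b_{s'}(u),\\
G(uv)&=G(u)+G(v)+\sum_sb_s(u)m_s(v).
\end{aligned}\tag{3}
$$
Also $m_s(w)\le|w|$ and $\sum_sb_s(w)\le n|w|$. By (3), passing to a factor cannot increase $G$.

The *type* of $w$ consists of its first and last vertices, the map $s\mapsto sw$, and the list of statistics that are positive on $w$. By (3), the type of $uv$ is determined by the types of $u$ and $v$. Together with a zero element for edge sequences that are not paths, the types form a finite semigroup $M$.

Fix a shortest *representative* of each type. If $z$ represents the type of $w$, then
$$\phi(z)\lesssim\phi(w)\quad\text{for every statistic }\phi.\tag{4}$$
Indeed, either both sides vanish, or the left side is bounded and the right side is at least 1.

Let $\theta$ be an idempotent type. Its routes are closed, and its map $s\mapsto s\theta$ fixes every point of the image $F_\theta=S\theta$. For a route $y$ of type $\theta$, put
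$$\hat b_s(y)=\sum_{s':\,s'\theta=s}b_{s'}(y),\qquad K(y)=\sum_{f\in F_\theta}\hat b_f(y)m_f(y).$$
If $w=y_1\cdots y_r$ and every $y_i$ has type $\theta$, then (3) gives
$$m_s(w)=m_s(y_1)+\sum_{i>1}m_{s\theta}(y_i),\qquad b_s(w)=b_s(y_r)+\sum_{i<r}\hat b_s(y_i),\tag{5}$$
$$G(w)=\sum_iG(y_i)+\sum_{i<r}\sum_sb_s(y_i)m_s(y_{i+1})+\sum_{i'\ge i+2}\ \sum_{f\in F_\theta}\hat b_f(y_i)m_f(y_{i'}).\tag{6}$$

Let $u$ have type $\theta$, and let $z$ be the representative. In $z(uz)^N$, each adjacent pair of blocks includes a copy of $z$, so it contributes $O(|u|)$ to the middle sum of (6). Applying (4) to the last sum gives, for $N\ge1$,
$$G\big(z(uz)^N\big)\lesssim NG(u)+N|u|+N^2K(u).\tag{7}$$

If all fault sets equal $S$, then at each step of $u$ some stray is placed on the trajectory from $f$. In that case
$$\hat b_f(u)\ge|u|\quad\text{for every }f\in F_\theta.\tag{8}$$

Whether $K(y)=0$ depends only on the type $\theta$. If it is zero, we call $\theta$ *harmless*.

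**If a harmless type exists, we set $p=\infty$** and take $\lambda_k$ to be its representative $z$. Part (a) is then trivial, and (6) gives $G(z^r)=O(r)$, which proves (b). For (c), (8) shows that $m_f(z)=0$ on $F_\theta$. So no trajectory makes a mistake after crossing one whole copy of $z$. Parts (d) and (e) are vacuous.

From now on, assume that no harmless type exists. Every closed route has a power of idempotent type, and this power has $K\ge1$. Equation (6) then proves (d).

### A.2 Schemes

A *scheme* is a sequence $\sigma=(\sigma_x)_{x\ge1}$ of routes of one type with two properties:

- The length and all statistics of $\sigma_x$ are polynomials in $x$ with nonnegative integer coefficients.
- $G(\sigma_x)\lesssim x|\sigma_x|$.

Its *degree* $d(\sigma)$ is the degree of $|\sigma_x|$. We use two operations.

*Padding* forms $\alpha\sigma_x\beta$, where each of $\alpha,\beta$ is a representative or is empty, provided that the result is a route. By (3), it adds $O(|\sigma_x|)$ to the exposure and produces a scheme of the same degree.

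*Pumping* applies when $\sigma$ has idempotent type, with representative $z$. The polynomial $K(\sigma_x)$ is nonzero. Let $\kappa$ be its degree and put $j=1+d(\sigma)-\kappa$, so that
$$x^jK(\sigma_x)\asymp x|\sigma_x|.\tag{9}$$
If $j\ge1$, pumping forms $z(\sigma_xz)^{x^j}$. By (5), (7) and (9), this is a scheme of degree $d(\sigma)+j$.

Let $\mathcal P_0$ consist of the single edges, viewed as constant schemes. Let $\mathcal P_{\nu+1}$ consist of the schemes obtained from $\mathcal P_\nu$ by one operation. Empty padding shows that $\mathcal P_\nu\subseteq\mathcal P_{\nu+1}$. These sets are finite and can be computed from (3) and (5). With $H=9|M|$, **we define $p$ to be the largest degree in $\mathcal P_H$.**

The choice of $H$ comes from the following result.

**Factorization forest theorem** (Simon [9]) *Given a morphism from the nonempty words over a finite alphabet to a finite semigroup $M$, every nonempty word has a factorization tree of height at most $9|M|$. In such a tree the leaves are the letters, and each internal node is the concatenation of its children. A node has either two children, or at least three children that all have the same idempotent image.*

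### A.3 Every route is matched by a scheme

Write $u\preceq w$ if $u$ and $w$ have the same type, $|u|\gtrsim|w|$, and
$$\frac{\phi(u)}{|u|}\lesssim\frac{\phi(w)}{|w|}\quad\text{for every statistic }\phi.$$
In the next lemma the implied constants depend on $\nu$. This causes no difficulty, since $\nu\le H$.

**Lemma 3** *Suppose that a route $w$ has a factorization tree of height at most $\nu$, and that $G(w)\le x|w|$ for an integer $x\ge1$. Then $\sigma_x\preceq w$ for some $\sigma\in\mathcal P_\nu$.*

*Proof* We use induction on $\nu$. The claim is immediate for a single edge. Otherwise, let $w=y_1\cdots y_r$ be the factorization at the root.

Since $\sum_iG(y_i)\le x|w|$, the children with $G(y_i)\le2x|y_i|$ have total length at least $|w|/2$. By induction, each of them satisfies $\sigma_{2x}\preceq y_i$ for some $\sigma\in\mathcal P_{\nu-1}$. Replacing $2x$ by $x$ changes each polynomial by a bounded factor, so $\sigma_x\preceq y_i$ as well. As $\mathcal P_{\nu-1}$ is finite, there are a single scheme $\sigma$ and an index set $I$ such that
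$$u:=\sigma_x\preceq y_i\quad(i\in I),\qquad \ell:=\sum_{i\in I}|y_i|\gtrsim|w|.$$

*Case 1: some $i\in I$ has $|y_i|\ge\ell/8$.* Then $|u|\gtrsim|y_i|\gtrsim|w|$. Write $w=\alpha'y_i\beta'$. Let $\alpha$ and $\beta$ represent the types of $\alpha'$ and $\beta'$, with empty words left empty.

By (3), a statistic of $\alpha u\beta$ is a sum of statistics of $\alpha$, $u$ and $\beta$. Since the types agree, the same statistic of $w$ is the sum of the corresponding statistics of $\alpha'$, $y_i$ and $\beta'$. A term from $u$ satisfies $\phi(u)/|u|\lesssim\phi(y_i)/|w|$. By (4), a term from $\alpha$ satisfies $\phi(\alpha)/|u|\lesssim\phi(\alpha')/|w|$, and likewise for $\beta$. Hence $\alpha u\beta\preceq w$.

*Case 2: every $i\in I$ has $|y_i|<\ell/8$.* Then $r>8$, so all the children have one idempotent type $\theta$. Let $z$ be its representative.

Let $I_1$ be the shortest initial segment of $I$ whose children have total length at least $\ell/4$. Discard the next element of $I$, and let $I_2$ be the remainder. The children in $I_2$ have total length at least $\ell/2$, and $\min I_2\ge\max I_1+2$. Summing the inequalities in $u\preceq y_i$ gives, for every $s$,
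$$\sum_{i\in I_1}\hat b_s(y_i)\gtrsim\frac{|w|}{|u|}\hat b_s(u),\qquad\sum_{i\in I_2}m_s(y_i)\gtrsim\frac{|w|}{|u|}m_s(u).\tag{10}$$
The last sum in (6) now yields
$$x|w|\ge G(w)\gtrsim\frac{|w|^2}{|u|^2}K(u).$$
By (9), this says $|w|\lesssim x^j|u|$.

Put $N=x^{\max(j,0)}$ and $v=z(uz)^N$. This is the $x$th member of a scheme in $\mathcal P_\nu$, obtained by pumping if $j\ge1$ and by padding otherwise. It has type $\theta$, and $|v|\ge N|u|\gtrsim|w|$. By (4), (5) and (10),
$$\frac{m_s(v)}{|v|}\lesssim\frac{m_s(z)}{|w|}+\frac{m_{s\theta}(u)}{|u|}\lesssim\frac{m_s(y_1)+\sum_{i\in I_2}m_{s\theta}(y_i)}{|w|}\le\frac{m_s(w)}{|w|},$$
$$\frac{b_s(v)}{|v|}\lesssim\frac{b_s(z)}{|w|}+\frac{\hat b_s(u)}{|u|}\lesssim\frac{b_s(y_r)+\sum_{i\in I_1}\hat b_s(y_i)}{|w|}\le\frac{b_s(w)}{|w|}.$$
The final inequalities use $1\notin I_2$ and $r\notin I_1$. Thus $v\preceq w$. □

### A.4 Completing the proof

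*Part (a).* Given $w$, apply Lemma 3 with $\nu=H$ and $x=\lceil1+G(w)/|w|\rceil$. It gives $|w|\lesssim|\sigma_x|\lesssim x^p$. Arbitrarily long routes exist, so $p\ge1$. Hence $x\gtrsim|w|^{1/p}$, which is (a).

*Part (b).* Padding preserves degree, so the degree $p\ge1$ is attained by a pumped scheme $z(\sigma_xz)^{x^j}$ with $d(\sigma)+j=p$. Set
$$x=\lceil(2k)^{1/p}\rceil,\qquad u=\sigma_x,\qquad\lambda_k=uz.$$
Then $|\lambda_k|=O(k)$ and $x^j|u|\ge x^p\ge2k$. Every factor of $\lambda_k\lambda_k\cdots$ of length at most $2k$ is therefore a factor of $z(uz)^{2x^j}$. By (7) and (9), its exposure is $O(x^{p+1})=O(k^{1+1/p})$.

*Part (c).* Suppose all fault sets equal $S$, and consider any pumping of a scheme with members $u=\sigma_x$. By (8), $K(u)\ge|u|m_f(u)$ for each $f\in F_\theta$. Some $m_f(u)$ is positive, so $\kappa\ge d(\sigma)$. Since pumping requires $j\ge1$, we conclude that
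$$j=1\quad\text{and}\quad m_f(u)=O(1)\ \text{ for all }f\in F_\theta.\tag{11}$$

A trajectory started anywhere in $z(uz)^N$ is in $F_\theta$ once it has crossed a whole copy of $z$. Afterwards it makes $O(1)$ mistakes per period. So $W(z(uz)^N)\le W(u)+O(N)$. Padding increases $W$ by $O(1)$. By induction, every scheme in $\mathcal P_H$ has $W(\sigma_x)\lesssim x$. The same bound then holds for the route $z(uz)^{2x}$ used in part (b), which proves (c).

*Part (e).* We show that $|F_\theta|$ strictly decreases from one pumping to the next in the construction of a scheme. Suppose that one pumping produces $v=z'(u'z')^{N'}$, of type $\theta'$. Suppose that paddings turn this into $u=\alpha v\beta$, of idempotent type $\theta$, which is pumped next. Here $\alpha$ and $\beta$ do not depend on $x$. Clearly $|F_\theta|\le|F_{\theta'}|$.

Assume that equality holds. Since $u$ fixes $F_\theta$ pointwise, the map $f\mapsto f'=f\alpha v=f\alpha z'$ is a bijection from $F_\theta$ to $F_{\theta'}$, and $f'\beta=f$. By (3) and (5),
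$$m_f(u)\ge N'm_{f'}(u'),\qquad\hat b_f(u)\ge b_f(u)\ge b_{f'}(v)\ge N'\hat b_{f'}(u').$$
Using (9) for the earlier pumping, we obtain
$$K(u)\ge(N')^2K(u')\asymp xN'|u'|\asymp x|u|.$$
So $j\le0$ for $u$, and $u$ cannot be pumped. This is a contradiction.

In the nominal graph, an idempotent type with $|F_\theta|=1$ would be harmless. Its only fixed point would be the first vertex of its routes, and from there they make no mistakes. So $2\le|F_\theta|\le n$ at every pumping, and a construction contains at most $n-1$ pumpings.

Each pumping changes the degree from $d$ to $d+j\le2d+1$. Starting from degree 0, this gives $p\le2^{n-1}-1$. In Case II, each pumping adds exactly 1 by (11), so $p\le n-1$. □
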